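# The Complexity of Optimal Play on Higher Order Pushdown Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a reachability game on a higher order pushdown automaton of fixed level $k$ can be won. In the worst case the number of moves needed is $2k$-fold exponential. For every $k\ge 2$, deciding whether a given move begins a fastest win is $2k$-EXPSPACE complete, although the winner can be found in $k$-EXPTIME. For $k\ge4$ the lower bound persists when the win may be slower than the fastest one by a factor $2k$-fold exponential in a small power of the input size.

## 1 Introduction

A higher order pushdown automaton works on a store nested to some level $k$, parts of which it can copy in one step. Games on these automata are well understood as long as only the winner matters. Cachat [3] solved parity games of level $k$ in $k$-EXPTIME, and Cachat and Walukiewicz [4] proved a matching lower bound for reachability games. In their direct proof one player writes nested counters on the store and the other challenges them. Each level of the store makes it possible to compare one more level of counters, and the construction stops when the levels are used up.

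We ask what happens when the winner wants to win in as few moves as possible. It turns out that the length of the play can itself be used to compare counters, so that the construction goes on for $k$ more levels. We show that a win may take a $2k$-fold exponential number of moves, and never needs more. For $k\ge2$, recognizing an optimal move is $2k$-EXPSPACE complete. For $k\ge4$ it is just as hard to tell an optimal move from one that loses a suitable $2k$-fold exponential factor. For $k=3$ we prove that this last problem is $6$-EXPTIME hard.

Fastest strategies were considered by Cachat [2] at level 1 and, following him, by Seth [12] at level 2. Carayol and Hague [5] showed that the strategies of [2] need not be optimal. They gave a $2$-EXPTIME algorithm for level 1 and proved that doubly exponentially many moves are sufficient and sometimes necessary there. So our completeness result does not extend to $k=1$, unless $2$-EXPTIME equals $2$-EXPSPACE. One-counter games are treated in [11]. A related phenomenon for one player at level 2 was found by Mandel, Mascle and Zetzsche [10]: an indexed grammar can generate a single word of triply exponential length. For optimal play at levels $k\ge2$ we know of no earlier lower bound beyond the one for deciding the winner.

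Section 2 contains the definitions and Section 3 the upper bounds. In Section 4 we recall the counters of [4]. In Section 5 we build clocks from them and show how a clock compares two counters. Section 6 derives the hardness results. The proofs use only elementary facts about reachability games and the classical theorems on alternation [7].

## 2 Definitions: HPDS, Duration

### 2.1 Higher Order Pushdown System

We use the model of [9, 4], with the convention that stores are never empty. A *$0$-store* is a letter of a finite alphabet $\Gamma$. For $j\ge1$, a *$j$-store* is a non-empty sequence of $(j-1)$-stores, the last of which is its top. Every $1$-store begins with a bottom letter $\bot$. The operations on a $k$-store are:

- $push_1^\gamma$, which appends $\gamma$ to the topmost $1$-store;
- $push_j$ for $2\le j\le k$, which duplicates the last element of the topmost $j$-store;
- $pop_j$ for $1\le j\le k$, which deletes the last element of the topmost $j$-store, and is undefined if that is its only element;
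- $skip$, which does nothing.

The *level* of an operation is its subscript, or $0$ for $skip$. An operation of level at most $j$ reads and changes only the topmost $j$-store. Pushing or popping a letter always refers to level 1.

A *$k$-HPDS* has a finite set $P$ of states and a finite set of rules $(p,\gamma,q,\theta)$. Such a rule applies to a *configuration* $(p,s)$ if the top letter of the $k$-store $s$ is $\gamma$ and $\theta(s)$ is defined. It leads to $(q,\theta(s))$. In constructions we also use rules that ignore the top letter, each abbreviating $|\Gamma|$ ordinary rules.

### 2.2 Game and Duration

In a *game*, every state belongs to Player 0 or to Player 1, and some states are final. The owner of the current state chooses the next rule. The play stops with a win for Player 0 when it reaches a final state. Otherwise a player who cannot move loses, and Player 1 wins the infinite plays.

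The *duration* $dur(c)$ of a configuration $c$ is the least $t$ such that Player 0 can force a win from $c$ within $t$ moves, and $\infty$ if there is no such $t$. Since branching is finite, $dur(c)<\infty$ iff Player 0 wins from $c$. If the play does not stop at $c$, then $dur(c)-1$ is the minimum (for Player 0) or the maximum (for Player 1) of the durations of its successors.

Let $c$ be a winning configuration of Player 0. A move from $c$ to $c'$ is *$\rho$-optimal* if $1+dur(c')\le\rho\cdot dur(c)$. It is *optimal* if it is $1$-optimal.

The *size* $N$ of an instance is the length of the description of the game and of $c$. Put $Tower(0,n)=n$ and $Tower(i+1,n)=2^{Tower(i,n)}$. The classes $i$-EXPTIME and $i$-EXPSPACE are defined by the bounds $Tower(i,N^{O(1)})$. Hardness refers to polynomial time many-one reductions. The level $k$ is fixed, and constants may depend on it.

## 3 Reduction of the Level

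We use the simulation of Walukiewicz [13], in its higher order form [6], and keep track of time. Removing a level will cost one exponential in the number of states and another one in the duration.

Let $G$ be a game of level $k\ge1$. We define a game $G'$ of level $k-1$, played on the last element of the store. In a game of level $0$ the store is a single letter, which a rule may replace.

The main states of $G'$ are the pairs $(p,R)$, where $R\subseteq P$ or $R=*$. Such a state has the owner of $p$, and is final iff $p$ is. A rule $(p,\gamma,q,\theta)$ of $G$ gives the following move from $(p,R)$ on top letter $\gamma$.

- If $\theta$ has level less than $k$, it is performed and the state becomes $(q,R)$.
- If $\theta=pop_k$ and $R\neq *$, the move ends the play, and Player 0 wins iff $q\in R$. There is no move when $R=*$.
- If $\theta$ is a push of level $k$, the move leads to a state where Player 0 chooses $S\subseteq P$. Then Player 1 goes either to $(q,S)$ or to some $(r,R)$ with $r\in S$. The store is unchanged, except that for $k=1$, going to $(q,S)$ replaces it by the pushed letter.

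Write a $k$-store as $us$, where $s$ is its last element and $u$ may be empty. Say that $R$ *fits* $u$ if $R=*$ exactly when $u$ is empty. In that case the moves available at $(p,us)$ and at $((p,R),s)$ correspond to each other.

**Lemma 1.** *Let $R$ fit $u$.*

1. *Suppose that $dur(p,us)<\infty$ and, if $u$ is non-empty, that $R$ contains every $r$ with $dur(r,u)<dur(p,us)$. Then Player 0 wins $G'$ from $((p,R),s)$.*
2. *If $((p,R),s)$ has duration at most $t$ in $G'$, then from $(p,us)$ Player 0 can force, within $2^t-1$ moves, either a win or (for non-empty $u$) a configuration $(r,u)$ with $r\in R$.*

**Proof.** (1) We use induction on $dur(p,us)$, the case $0$ being clear. If $p$ belongs to Player 0, he copies an optimal move of $G$. So, whoever moves, the corresponding move of $G$ leads to some $c$ with $dur(c)<dur(p,us)$.

For an operation of level less than $k$, apply the induction hypothesis to $c$ and $R$. For $pop_k$ we have $c=(q,u)$, so $q\in R$. For a push of level $k$ we have $c=(q,uss')$, and Player 0 chooses
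$$S=\{r: dur(r,us)<dur(c)\}.$$
The induction hypothesis applies to $c$ and $S$, and also to $(r,us)$ and $R$ for every $r\in S$.

(2) We use induction on $t$. If the play of $G'$ is already won, so is that of $G$. Otherwise Player 0, if it is his turn, copies an optimal move of $G'$. Whoever moves, the successor in $G'$ has duration at most $t-1$.

For an operation of level less than $k$ we conclude by induction. A $pop_k$ must lead to a state of $R$. For a push leading to $(q,uss')$, there is a set $S$ such that $((q,S),s')$ and all $((r,R),s)$ with $r\in S$ have duration at most $t-1$. Player 0 first forces a win or some $(r,us)$ with $r\in S$, and continues from there. This takes at most $1+2(2^{t-1}-1)=2^t-1$ moves. ∎

An explicitly given store can be built from the store containing only $\bot$ by $O(N)$ operations: to append an element to a $j$-store with $j\ge2$, duplicate its last element, pop the copy down to $\bot$, and build the new element recursively. So, after adding $O(N)$ states, we may assume that the initial store contains only $\bot$.

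If Player 0 wins, Lemma 1 with $u$ empty shows that he wins $G'$ in some finite number $t$ of moves, and $G$ in fewer than $2^t$. The game $G'$ has $2^{O(|P|)}$ states, with an extra factor $|\Gamma|$ when $k=1$. After $k$ reductions we have a game of level $0$ with at most $Tower(k,O(N))$ configurations. Its finite durations are bounded by that number. Going back through the $k$ reductions gives the duration bound $Tower(2k,O(N))$.

A duration can therefore be computed by a depth-first search of the game tree to depth $B=Tower(2k,O(N))$. Every store met in the search has at most $(N+B)^k$ letters, so space polynomial in $B$ suffices. We have proved:

**Proposition 2.** *For $k\ge1$, the duration of a winning instance of level $k$ and size $N$ is at most $Tower(2k,O(N))$. Durations can be computed, and optimal moves recognized, in $2k$-EXPSPACE.*

## 4 Counters

The counters and tests of this section are those of [4], with small changes. We give the details because we need to bound the length of the tests and to interrupt them halfway.

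From now on $n\ge5$ is a parameter, and
$$m=2k,\qquad T_i=Tower(i,n),\qquad T=T_m .$$
All games have level $k$ and can be constructed in time polynomial in $n$. Constants never depend on $n$.

### 4.1 Alphabets

For $1\le i\le m+1$, let $\Sigma_i=\{0_i,1_i\}$. Its letters have *rank* $i$, and all other letters have rank $\infty$. The *$i$-block* of a store is the longest suffix of its topmost $1$-store that consists of letters of rank at most $i$.

A *$1$-counter* is a word $\sigma_{n-1}\cdots\sigma_0$ over $\Sigma_1$. An *$(i+1)$-counter* is a word
$$\ell_r\sigma_r\cdots\ell_1\sigma_1\,\ell_0\sigma_0,\qquad r=T_i-1,$$
where $\sigma_a\in\Sigma_{i+1}$ and $\ell_a$ is the $i$-counter of value $a$. In both cases the *value* is $\sum_a\sigma_a2^a$, and we identify a counter with its value. Thus $i$-counters range over $[0,T_i-1]$, with the least significant bit on top. We call $\ell_a\sigma_a$ a *cell* and $\ell_a$ its *address*. The cells of a $1$-counter are its letters.

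By induction, an $i$-counter has fewer than $T_i$ letters, because an $(i+1)$-counter then has at most $T_i^2<T_{i+1}$. So all our counters have at most $T^2$ letters.

A player *selects a cell* of the $i$-block by popping letters until he decides to stop at one of rank $i$. That letter is popped too and kept in the control state. He loses if he exhausts the block without stopping. For $i\ge2$, the address of the selected cell is now the $(i-1)$-block.

### 4.2 Claims

Two $i$-counters $x,y$ are *$1$-placed* if the topmost $1$-store ends with $\tau x\sigma y$, where $\tau,\sigma$ are letters of rank greater than $i$. For $2\le d\le k$, they are *$d$-placed* if $y$ is the $i$-block, and $x$ becomes the $i$-block after $pop_d$.

To *go to $x$* means to pop $y$ and $\sigma$ in the first case, and to perform $pop_d$ in the second. This is still possible after a part of $y$ has been popped.

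A *claim of type $(i,d,\delta)$*, where $i\le m$ and $\delta\in\{0,1\}$, is a configuration in a state reserved for this type. We will decide later how the game continues from such a state. The claim is *well formed* if the store has $d$-placed $i$-counters $x,y$ with $y+\delta<T_i$. A well formed claim is *true* if $x=y+\delta$, and *false* otherwise. Other claims are neither true nor false.

A *test* is a piece of game with an entry state. It *reduces* a statement about the store to claims of certain types if:

- when the statement holds, Player 0 can force a win or a true claim of one of these types, within $O(T^2)$ moves;
- when it fails, Player 1 can force a win or a false claim of one of these types.

If no claims are used, the test *decides* the statement.

**Lemma 3.** *The truth of a well formed claim of type $(1,d,\delta)$ can be decided. For $i\ge2$ and $d<k$, the truth of a well formed claim of type $(i,d,\delta)$ reduces to claims of type $(i-1,d+1,0)$.*

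**Proof.** Player 1 selects a cell of $y$. The less significant bits are popped first, so the control can compute the bit $\beta$ that $y+\delta$ has at this position.

For $i=1$ the control also counts the position. It goes to $x$ and checks that $x$ has the bit $\beta$ there.

For $i\ge2$ it performs $push_{d+1}$ and goes to $x$ in the copy. Player 0 selects a cell of $x$ and loses unless its bit is $\beta$. The two selected addresses are now $(d+1)$-placed, and they are claimed to be equal. If $x=y+\delta$, Player 0 chooses the same address as Player 1. Otherwise Player 1 chooses a position where $x$ and $y+\delta$ differ, and every cell of $x$ with bit $\beta$ has another address. ∎

### 4.3 Testing a Counter

Whether the $1$-block is a $1$-counter is decided by popping and counting. For $i\ge2$, the $i$-block is an $i$-counter iff the following conditions hold.

- **(C1)** It has the form $\ell_r\sigma_r\cdots\ell_0\sigma_0$ for some $r\ge0$, where the $\sigma_a$ have rank $i$ and the words $\ell_a$ consist of letters of smaller rank. Moreover $\ell_0$ contains no $1_{i-1}$, and $\ell_a$ contains $0_{i-1}$ exactly when $a<r$.
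- **(C2)** Every $\ell_a$ is an $(i-1)$-counter.
- **(C3)** $\ell_{a+1}=\ell_a+1$ for every $a<r$.

Player 1 chooses which condition to dispute. Condition (C1) is regular and is checked by popping. For (C2) he selects a cell, and the test for $(i-1)$-counters follows. For (C3) he selects a cell $\ell_a\sigma_a$. Player 0 may then answer that $a=r$, which is checked by popping $\ell_a$ and reading the next letter. Otherwise the play goes to a claim of type $(i-1,1,1)$.

If the block is a counter, Player 0 obtains a win or a true claim in each case, within $O(T^2)$ moves. If it is not, Player 1 disputes the first condition that fails, at a cell where it fails. He thus disputes (C3) only when (C1) and (C2) hold, and then the resulting claim is well formed and false.

Finally, for $j\le k$, repeated use of Lemma 3 decides the claims of type $(j,1,1)$. Hence:

**Lemma 4.** *For $i\le m+1$, the statement "the $i$-block is an $i$-counter" reduces to claims of types $(j,1,1)$ with $j<i$. For $i\le k+1$ it can be decided.*

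The test never distinguishes between two letters of rank $i$, so it also works with any other alphabet in place of $\Sigma_i$. We fix a constant $\kappa$ such that, for $i\le k+1$, Player 0 wins the deciding test on a counter within $\kappa T^2$ moves.

## 5 Clocks

### 5.1 Enforced Sequences

A *routine* is a piece of game with an entry state and an exit state. None of its rules leaves the exit. Some of its rules are marked as *ticks*.

Let $\pi$ be a sequence of rules that can be played from the entry with store $s$, and that ends at the exit. A player *departs* from $\pi$ if, after a proper prefix of $\pi$, he chooses a rule other than the next one.

**Definition 5.** The sequence $\pi$ is *enforced from $s$* if after every departure the opponent has a winning strategy with the following properties.

- The rest of the play, including the departing move, contains no tick and avoids the exit.
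- If the opponent is Player 0, he wins within $\kappa T^2$ further moves.

The *height* of $\pi$ is the largest level of its operations. A *clock* is a routine with one sequence $\pi$ that, from every store $s$, is enforced and ends with the store $s$. The ticks, length and height of the clock are those of $\pi$.

A clock of small height may still use all $k$ levels to punish a departure.

A chain of $t$ ticking $skip$ rules is a clock. Running two clocks in succession adds their numbers of ticks.

To *insert* a clock $Z$ into a routine or a game, unmark each tick rule and redirect it to a fresh copy of $Z$, whose exit is the former target of the rule. Suppose that $Z$ has $t'$ ticks and length $L'$. An enforced sequence with $t$ ticks and length $L$ then becomes a sequence with $tt'$ ticks and length $L+tL'$, whose height is at most the larger of the two heights. It is again enforced: a departure is punished in the routine where it occurs, and the punishment meets no tick and no exit. So clocks can also be multiplied. We only use a constant number of such operations, so sizes remain polynomial.

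### 5.2 Long Clocks

We start with a clock of height 1 that enumerates the $i$-counters, where $i\le k+1$. It pushes a separator $\#$ and repeats the following round.

1. Player 0 pushes letters from $\Sigma_1\cup\dots\cup\Sigma_{i-1}\cup\{0_i\}$ until he decides to stop.
2. Player 1 either starts the deciding test of Lemma 4 or accepts. Accepting is a tick.
3. Letters are popped until the top letter is $0_i$ or $\#$. In the first case it is replaced by $1_i$ and a new round begins. In the second case it is popped and the routine exits.

At the beginning of a round, the $i$-block is a prefix of an $i$-counter. It has exactly one completion to an $i$-counter in which all new letters of rank $i$ are $0_i$. In the sequence $\pi$, Player 0 always writes this completion and Player 1 always accepts. The counters $0,1,\dots,T_i-1$ appear in turn, so there are $T_i$ ticks.

If Player 0 departs, he writes forever or stops on a word that is not a counter. In both cases Player 1 wins. Player 1 can depart only by testing a correct counter, and then he loses within $\kappa T^2$ moves. So this is a clock, of length $T^{O(1)}$.

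The levels above 1 have so far been used only after a departure. We can therefore use them a second time, for the familiar doubling by which each level gains an exponential (compare [8]).

Fix $1\le j<k$. To *save* a state $q$, push a new letter $\langle q\rangle$, perform $push_{j+1}$, and pop $\langle q\rangle$ from the copy. This leaves the topmost $j$-store as it was. To *restore*, perform $pop_{j+1}$, pop the letter $\langle q\rangle$ found on top, and go to $q$. Suppose that between a save and its restore there are only operations of level at most $j$ and properly nested saves and restores. Then the store returns to what it was before the save.

Given a routine $C$, define the routine $2^C$ as follows. It saves its own exit state and enters $C$. Each tick of $C$ is unmarked, and its target state is saved before the play proceeds to that state. At the exit of $C$, the routine ticks and restores.

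**Lemma 6.** *Let $\pi$ have $t$ ticks, length $L\ge1$ and height at most $j$. Let $z$ be a $j$-store, and suppose that $\pi$ is enforced in $C$ from every store with topmost $j$-store $z$. Then $2^C$ has a sequence, depending only on $\pi$, that is enforced from every such store and ends with that same store. It has $2^t$ ticks, length $O(2^tL)$ and height $j+1$.*

**Proof.** Let the players follow $\pi$ in the states of $C$. After a restore they resume $\pi$ at the position of the matching save. The part of $\pi$ after any tick is then played twice, from the same topmost $j$-store. By induction on the number of remaining ticks, the exit of $C$ is reached $2^t$ times before the first save is restored. This gives the number of ticks, the length and the final store.

The added states offer no choice, so a departure happens in a state of $C$, at some position $a$ of $\pi$. At that moment the topmost $j$-store is the one obtained from $z$ by the first $a$ rules of $\pi$. Let $s'$ be the current store with its topmost $j$-store replaced by $z$. Since $\pi$ has height at most $j$, its first $a$ rules lead from $s'$ to exactly the current configuration. As $\pi$ is enforced from $s'$, the departure can be punished in $C$. The punishment avoids the ticks and the exit of $C$, so it is also available in $2^C$. ∎

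In particular, doubling a clock gives a clock. Starting from the clock with $T_{k+1}$ ticks, we apply the lemma for $j=1,\dots,k-1$.

**Proposition 7.** *For $1\le i\le m$ there is a clock with $T_i$ ticks, length $T^{O(1)}$ and height $\max(1,i-k)$.*

Take $i=m$ and make the exit final. Player 0 wins this game, and Player 1 can make it last at least $T$ moves. With Proposition 2 we obtain the following theorem, whose case $k=1$ is due to [5].

**Theorem 8.** *Let $k\ge1$. A winning instance of level $k$ and size $N$ has duration at most $Tower(2k,O(N))$. There are winning instances of level $k$ and size polynomial in $n$ whose duration is at least $Tower(2k,n)$.*

### 5.3 Weighing Counters

Let $k\ge2$. We now turn the values of counters into numbers of ticks. Player 1 will test an equality by choosing the sign with which a difference is added to the time. This choice of sign is a known device in undecidability proofs for weighted timed games (see [1]).

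Suppose that the $i$-block is an $i$-counter $y$, with $i\le m$. Consider the following recursive procedure.

> Pop letters until the top letter has rank at least $i$. If its rank exceeds $i$, return. Otherwise pop it, tick if it was $1_i$, call the procedure twice on the remaining store, and return.

Every call, including the outermost one, is implemented by a save with $j=1$, and every return by a restore. The resulting routine is deterministic, has height 2 and leaves the store unchanged. It makes fewer than $2T_i$ calls, so its run has length $T^{O(1)}$. By Horner's rule it ticks exactly $y$ times. If it ticks on $0_i$ instead, it ticks $T_i-1-y$ times.

For a well formed claim of type $(i,d,\delta)$ we combine these into two deterministic routines.

- The first ticks $T_i-1-y$ times, goes to $x$, ticks $x$ times, and then ticks $1-\delta$ times.
- The second ticks $y$ times, goes to $x$, ticks $T_i-1-x$ times, and then ticks $1+\delta$ times.

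Their totals are
$$T_i+(x-y-\delta)\qquad\text{and}\qquad T_i-(x-y-\delta).$$

We want a true claim to take the same number of ticks for all $i$. Let $(e,g)$ be either $(m,2)$ or $(m-1,\,2nT_{m-1})$, and put
$$\Theta=g\,T_1T_2\cdots T_e .$$
For $i\le e$, multiplying clocks gives a clock with $\Theta/T_i$ ticks, length $T^{O(1)}$ and height at most $e-k$. Insert it into the two routines and call the results $W^+$ and $W^-$. Their numbers of ticks are $\Theta\pm(\Theta/T_i)(x-y-\delta)$, and $\Theta/T_i\ge g$. This proves:

**Lemma 9.** *Let $i\le e$ and $j=\max(2,d,e-k)$. From the store of a well formed claim of type $(i,d,\delta)$, each of $W^+$ and $W^-$ has an enforced sequence of length $T^{O(1)}$ and height at most $j$, which depends only on the topmost $j$-store. If the claim is true, both sequences have exactly $\Theta$ ticks. If it is false, one of them has at least $\Theta+g$ ticks.*

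## 6 Encoding Turing Machines

### 6.1 The Simulation

Fix a one-tape alternating Turing machine $M$ in which every non-halting configuration has two successors, numbered $0$ and $1$. Constants may now also depend on $M$. Let $w$ be an input with $|w|\le n$, and let $k+1\le h\le m$. Assume that every computation on $w$ stays within the first $T_h$ tape cells and halts within $T^{O(1)}$ steps.

A configuration is a word $z_0\cdots z_{T_h-1}$ in which one letter also carries the state. Let $z_{-1}$ and $z_{T_h}$ be a border symbol. There are functions $f_0,f_1$ such that successor number $b$ has the letter $f_b(z_{a-1},z_a,z_{a+1})$ at position $a$. We let these triples take the place of $\Sigma_{h+1}$. The *code* of the configuration is the $(h+1)$-counter whose cell with address $a$ carries $(z_{a-1},z_a,z_{a+1})$.

The game follows the plan of [4]. It pushes a separator and then proceeds in rounds. In each round Player 0 pushes letters of rank at most $h+1$ until he decides to stop. The finite control reads the triples as they are written. It makes him lose unless consecutive triples overlap correctly, borders occur exactly at the two ends, and exactly one position carries a state. It remembers that state. In the first round it also checks that the triples describe the initial configuration on $w$, padded with some number of blanks.

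Then Player 1 has three options.

1. He starts the test of Lemma 4 for $(h+1)$-counters.
2. Except in the first round, he may dispute the last step. The store ends with $v\,\#_b\,v'$, where $v$ and $v'$ are the last two words written. He selects a cell of $v'$, whose triple has some middle letter $z$. The control performs $push_2$ and pops letters down to and including $\#_b$. Player 0 selects a cell of $v$ and loses unless $f_b$ maps its triple to $z$. The two addresses are then claimed to be equal, by a claim of type $(h,2,0)$.
3. He accepts the word. If its state is halting, the play ends, and Player 0 wins iff that state is accepting. Otherwise $b\in\{0,1\}$ is chosen, by Player 0 in an existential state and by Player 1 in a universal one. A separator $\#_b$ is pushed and a new round begins.

**Lemma 10.** *This game has only claims of types $(h,2,0)$ and $(i,1,1)$ with $i\le h$. If $M$ accepts $w$, Player 0 can force a win or a true claim within $T^{O(1)}$ moves. If $M$ rejects $w$, Player 1 can force a win or a false claim.*

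**Proof.** If $M$ accepts, Player 0 writes correct codes and chooses successors from which $M$ accepts. There are $T^{O(1)}$ rounds of $O(T^2)$ moves each. Option 1 is covered by Lemma 4. In option 2 he selects the same address as Player 1.

If $M$ rejects, Player 1 accepts the codes as long as they are correct, and chooses successors from which $M$ rejects. He wins if all codes are correct, or if Player 0 writes forever. Otherwise consider the first incorrect word. If it is not an $(h+1)$-counter, he takes option 1. If it is one, the checks of the control ensure that this is not the first round and that the word codes a configuration. He takes option 2 and selects a position where this configuration differs from the correct successor. Player 0 must then lose or select a different address. ∎

### 6.2 Optimal Moves

Let $k\ge2$ and consider a language in $m$-EXPSPACE. By [7], deterministic space $S$ is contained in alternating time $S^{O(1)}$. So the language has a machine $M$ that meets the assumptions above with $h=m$, for some $n$ polynomial in $|w|$. We may take $n$ larger than any given constant.

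Use Lemma 9 with $(e,g)=(m,2)$. Complete the game of Lemma 10 as follows: at a claim, Player 1 chooses $W^+$ or $W^-$, and the exits of these routines are final. Call this game $A$. Let $B$ be a clock with $\Theta+1$ ticks and length $T^{O(1)}$, whose exit is final. Both start on the store containing only $\bot$. Lemmas 9 and 10 give a bound $K=T^{O(1)}$ with the following properties.

- If $M$ accepts $w$, Player 0 can win $A$ with at most $K$ moves and at most $\Theta$ ticks.
- If $M$ rejects $w$, Player 1 can ensure that every play of $A$ won by Player 0 has at least $\Theta+2$ ticks.
- Player 0 can win $B$ with at most $K$ moves and at most $\Theta+1$ ticks. Player 1 can ensure that every play of $B$ won by Player 0 has $\Theta+1$ ticks.

It remains to make one tick outweigh all the other moves together. Choose a constant $\alpha$ with $T^\alpha>K+\kappa T^2$. Let $Z$ be a clock with $T^\alpha$ ticks, and let $U\ge T^\alpha$ be its length. Insert $Z$ into $A$ and $B$, obtaining $A'$ and $B'$. A strategy carries over to the new games by following the sequence of $Z$ in each copy and punishing departures.

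A strategy of Player 0 that wins with at most $K$ moves and $t$ ticks now wins within
$$tU+K+\kappa T^2<(t+1)U$$
moves. A strategy of Player 1 that forces $t$ ticks before any win of Player 0 now forces $tU$ moves. Therefore
$$
\begin{aligned}
dur(A')&<(\Theta+1)U\le dur(B')<\infty &&\text{if $M$ accepts $w$},\\
dur(B')&<(\Theta+2)U\le dur(A') &&\text{if $M$ rejects $w$}.
\end{aligned}
$$

Add an initial state in which Player 0 chooses between $A'$ and $B'$. He wins in either case, and the move to $A'$ is optimal iff $M$ accepts $w$. With Proposition 2 we obtain:

**Theorem 11.** *For every $k\ge2$, deciding whether a move from a winning configuration is optimal in a reachability game on a $k$-HPDS is $2k$-EXPSPACE complete.*

### 6.3 Nearly Optimal Moves

In the previous construction a false claim may cost only a tiny fraction of the total time. To enlarge this gap we keep level $k$ free and use it to apply Lemma 6 to the whole weighing. For this we need a version of Lemma 10 in which every claim $(i,d,\delta)$ satisfies
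$$i\le m-1\quad\text{and}\quad d\le k-1. \tag{1}$$

For $k\ge4$, fix an $m$-EXPSPACE complete language and take $h=m$ as before. Apply Lemma 3 once to the claims of types $(m,1,1)$ and $(m,2,0)$. They are replaced by claims of types $(m-1,2,0)$ and $(m-1,3,0)$, so (1) holds.

For $k=3$, fix an $m$-EXPTIME complete language. By [7], deterministic time $2^S$ is contained in alternating space $O(S)$, and a step counter makes all computations halt within $2^{O(S)}$ steps. So we can take $h=m-1$, and (1) holds directly.

Now use Lemma 9 with $(e,g)=(m-1,\,2nT_{m-1})$. By (1), its sequences have height at most $k-1$ and depend only on the topmost $(k-1)$-store. Hence Lemma 6 applies to them with $j=k-1$. Let $A$ be the game in which, at a claim, Player 1 chooses between $2^{W^+}$ and $2^{W^-}$, both with final exits.

Put $X=2^\Theta$ and note that $2^g=T^{2n}$. From a true claim, Player 0 wins within $X\cdot T^{O(1)}$ moves. From a false claim, Player 1 can choose an enforced sequence with at least $2^{\Theta+g}$ ticks. Therefore
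$$
\begin{aligned}
dur(A)&\le X\cdot T^{O(1)} &&\text{if $M$ accepts $w$},\\
dur(A)&\ge X\cdot T^{2n} &&\text{if $M$ rejects $w$}.
\end{aligned}
$$

Adding and multiplying clocks gives a clock $C$ with $\Theta+g/2$ ticks, length $T^{O(1)}$ and height at most $k-1$. Let $B$ be $2^C$ with a final exit. Then
$$X\cdot T^n\le dur(B)\le X\cdot T^{n+O(1)}.$$

Again let Player 0 begin by choosing between $A$ and $B$. For large $n$, one of the two durations exceeds $2T$ times the other, and $A$ has the smaller one iff $M$ accepts $w$. So the move to $A$ is optimal if $M$ accepts, and is not $T$-optimal if $M$ rejects. The size $N$ of the game is polynomial in $n$. Hence $T\ge Tower(2k,\lfloor N^\varepsilon\rfloor)$ for some constant $\varepsilon>0$.

**Theorem 12.** *For every $k\ge3$ there is $\varepsilon>0$ with the following property. On winning instances of level $k$ and size $N$, distinguishing optimal moves from moves that are not $Tower(2k,\lfloor N^\varepsilon\rfloor)$-optimal is $2k$-EXPSPACE hard if $k\ge4$, and $6$-EXPTIME hard if $k=3$.*

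The height of the tower in this factor cannot be increased. By Proposition 2, every winning move is $Tower(2k,O(N))$-optimal, and winning moves can be recognized in $k$-EXPTIME [3].

## 7 Conclusion

From level 2 on, asking for a fastest win doubles the height of the tower in the complexity of reachability games, and turns time into space. From level 4 on, even a very rough approximation is as hard as the exact problem.

We have not determined the complexity of approximation at levels 2 and 3. It would also be interesting to know the complexity of finding a shortest run when there is only one player. Our weighing does not apply directly to that case, since it needs an opponent to choose the sign.
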